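\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\KD}{\mathrm{KD}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\supp}{\operatorname{supp}}

\title{\bf Strictly Proper Kernel Scores from a Single Fixed Projection, with Sharp Bounds in Terms of the Maximum Mean Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kernel Score compares two distributions after projecting them onto one vector of a Reproducing Kernel Hilbert Space. Masnadi-Shirazi proved that it is strictly proper when this vector is not orthogonal to the difference of the two mean embeddings, a condition that ties the vector to the pair being compared. We remove this condition. For radial kernels on $\R^d$, $d\ge2$, with positive nonincreasing spectral density $\Lambda$, we prove that one fixed vector can be strictly proper for all densities in the Sobolev space $H^r$ if and only if $\lambda^{2r+2}\Lambda(\lambda)$ is unbounded at infinity. A generic vector then has this property. For Mat\'ern kernels of order $s$ the criterion is $r>s-1$. For the Laplace and smoother Mat\'ern kernels, we construct one vector whose Kernel Divergence dominates a power of the Maximum Mean Discrepancy, and we determine the optimal exponent in a range containing $s-1<r\le s$. Finally, for every universal kernel, a generic vector is strictly proper on any given countable union of parametric models.
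\end{abstract}

\noindent{\it Keywords:} strictly proper scoring rule, kernel divergence, projected embedded distribution, maximum mean discrepancy, Mat\'ern kernel, two-sample hypothesis testing

\section{Introduction}

Strictly proper scoring rules reward honest reporting of a distribution, which makes them a basic tool in forecasting, estimation and hypothesis testing \cite{GR}. In several dimensions they are often built from kernels. The classical kernel score uses the entire mean embedding. Its divergence is the Maximum Mean Discrepancy (MMD) \cite{MMD}, and it is strictly proper exactly for characteristic kernels \cite{SZ}. Masnadi-Shirazi \cite{MS} introduced a Kernel Score that uses only a one-dimensional projection of the embedded data. His main result, Theorem 4 of \cite{MS}, gives strict propriety provided that the projection vector is not orthogonal to the difference of the mean embeddings. No single vector satisfies this hypothesis for all pairs, even among the mixtures of three linearly independent densities.

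Other methods based on one projection share this dependence on the pair. Witness tests \cite{Kubler} and kernel projected Wasserstein distances \cite{WGX} fit the direction to the data. Random projections and random features \cite{CFR,Chw} separate a given pair almost surely, but the exceptional set changes with the pair. Projections that serve a whole class are known under structural assumptions, such as elliptical distributions and finite mixtures \cite{FMR1,FMR2}, low-rank measures \cite{Van}, or membership in a shift-invariant space \cite{LFH}. Without such assumptions, Kolmogorov's superposition theorem \cite{Kol} supplies $2d+1$ continuous functions whose laws determine any distribution on a cube, whereas finitely many $C^1$ functions never suffice when $d\ge2$ \cite{VH}. We know of no earlier result in which a single vector of the kernel space serves a full smoothness class.

In this paper we decide when such a vector exists. For a class of radial kernels that includes the Gaussian, Laplace and Mat\'ern kernels, we give a necessary and sufficient condition relating the spectrum of the kernel to the smoothness of the densities. When it holds, a generic vector works. When it fails no vector works, and in the range of continuous densities no finite collection of vectors works either. For parametric models we remove the orthogonality hypothesis for every universal kernel.

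We then make strict propriety quantitative. For Mat\'ern kernels we construct one vector whose Kernel Divergence is bounded below by a power of the MMD. Over a range of smoothness starting at the threshold, we show that no vector gives a better exponent. A consequence is a uniformly consistent two-sample test that sees each observation only through one number, computed by a rule fixed in advance.

Section 2 collects the background. Section 3 states the conditions for strict propriety, Section 4 the comparison with the MMD, and Section 5 the application to testing. Section 6 concludes. The proofs form the supplementary material.

\section{Review of Background Material}

We recall kernel embeddings and the Kernel Score, and then describe the kernels and densities to be considered.

\subsection{Kernel Embeddings}

Let $\cX$ be a locally compact separable metric space. Let $k$ be a bounded continuous kernel with real Reproducing Kernel Hilbert Space $\cH$ and feature map $\Phi(x)=k(x,\cdot)$. The kernel is \emph{universal} if $\cH$ is a dense subspace of $C_0(\cX)$. For compact $\cX$ this is the setting of \cite{MS}. The mean embedding of $P$ is $\mu_P=\int\Phi\,dP$. As in \cite{MS}, we use the squared convention
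\[
\MMD(P,Q)=\|\mu_P-\mu_Q\|_{\cH}^2 .
\]

\subsection{The Kernel Score and Kernel Divergence}

A projection vector, denoted by $\Phi({\bf w})$ in \cite{MS}, is an element $f\in\cH$. The projected embedded distribution $P^f$ is the law of $f(x)=\langle f,\Phi(x)\rangle_{\cH}$ under $P$. Let $C$ be continuous and strictly concave on $[0,1]$, with $C(\eta)=C(1-\eta)$, $C(0)=0$ and $C(\frac12)=\frac12$. The Kernel Score and Kernel Divergence are
\[
S_f(P,Q)=\frac12\int C\left(\frac{dP^f}{d(P^f+Q^f)}\right)d(P^f+Q^f),
\qquad \KD_f(P,Q)=\frac12-S_f(P,Q).
\]
Neither changes when $f$ is rescaled, so we do not normalize $f$. Since $C$ has its only maximum at $\frac12$, we have $\KD_f\ge0$ and
\begin{equation}\label{eq:zero}
\KD_f(P,Q)=0\quad\Longleftrightarrow\quad P^f=Q^f .
\end{equation}
Comparing the means of $P^f$ and $Q^f$ gives the result that we set out to improve.

\begin{Thm}[{\cite[Theorem 4]{MS}}]\label{thm:old}
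If $\langle f,\mu_P-\mu_Q\rangle_{\cH}\ne0$, then $S_f(P,Q)<S_f(Q,Q)$, that is, $\KD_f(P,Q)>0$.
\end{Thm}

\subsection{Radial Kernels and Sobolev Densities}

Let $d\ge2$. We write $\|\cdot\|_r$ for the norm of the Sobolev space $H^r$, so that $\|\cdot\|_0$ is the $L^2$ norm. The class of all distributions on $\R^d$ with a density in $H^r(\R^d)$ is denoted by $\cP_r$. We consider kernels
\begin{equation}\label{eq:kernel}
k(x,x')=\int_{\R^d}e^{i\xi\cdot(x-x')}\Lambda(|\xi|)\,d\xi ,
\end{equation}
where $\Lambda$ is positive and nonincreasing on $(0,\infty)$ and $\Lambda(|\cdot|)$ is integrable. These kernels are universal. Their space $\cH$ consists of the real functions $f(x)=\int e^{i\xi\cdot x}\hat f(\xi)\,d\xi$ for which
\[
\|f\|_{\cH}^2=\int|\hat f(\xi)|^2\Lambda(|\xi|)^{-1}d\xi<\infty .
\]
The Gaussian kernel is one example. Another is the Mat\'ern kernel of order $s>d/2$, for which $\Lambda(\lambda)$ is comparable to $(1+\lambda^2)^{-s}$. In that case $\cH=H^s$, and $\MMD(P,Q)$ is comparable to $\|p-q\|_{-s}^2$, where $p$ and $q$ are the densities. The Laplace kernel $e^{-|x-x'|}$ has order $s=(d+1)/2$.

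\section{Strictly Proper Kernel Scores with a Fixed Projection}

We now require the same vector to serve every pair in a class.

\begin{definition}
A vector $f\in\cH$ is strictly proper on a class $\cP$ if $S_f(P,Q)<S_f(Q,Q)$ for all distinct $P,Q\in\cP$. A property holds for a generic vector if it holds on a dense $G_\delta$ subset of $\cH$.
\end{definition}

By (\ref{eq:zero}), this notion does not depend on $C$. Such a vector also yields a scoring rule in the usual sense, by the transformation principle of \cite{Pic}: any strictly proper univariate rule, applied to the forecast $P^f$ and the outcome $f(x)$, is strictly proper on $\cP$. Some restriction on $\cP$ is unavoidable, since a continuous function on $\R^d$ cannot distinguish all point masses. Our main theorem identifies the smoothness that is needed.

\begin{Thm}\label{thm:main}
Let $d\ge2$ and $r\ge0$, and let $k$ be as in (\ref{eq:kernel}). The following are equivalent.
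\begin{enumerate}
\item[(i)] Some $f\in\cH$ is strictly proper on $\cP_r$.
\item[(ii)] A generic $f\in\cH$ is strictly proper on $\cP_r$.
\item[(iii)] $\sup_{\lambda\ge1}\lambda^{2r+2}\Lambda(\lambda)=\infty$.
\end{enumerate}
If $r>d/2$, they are also equivalent to the following statement.
\begin{enumerate}
\item[(iv)] There are finitely many $f_1,\dots,f_m\in\cH$ such that $\sum_i\KD_{f_i}(P,Q)>0$ for all distinct $P,Q\in\cP_r$.
\end{enumerate}
\end{Thm}
\begin{proof}
The proof is in Section \ref{app:main} of the supplement.
\end{proof}

For a Mat\'ern kernel, (iii) says that $r>s-1$. By a countable intersection, a generic vector is strictly proper on $\bigcup_{r>s-1}\cP_r$, while no vector is strictly proper on $\cP_{s-1}$. For the Laplace kernel the threshold is $(d-1)/2$. No moment or support condition is involved. For the Gaussian kernel, (iii) fails for every $r$, so some dependence of the vector on the pair, as in Theorem \ref{thm:old}, is necessary on these classes.

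On parametric classes that dependence can be removed for all the kernels allowed in \cite{MS}. Fix a nonatomic $\sigma$-finite Borel measure $\nu$ on $\cX$. By a \emph{parametric model} we mean a family of distributions $\{p_\theta\nu:\theta\in\Theta\}$, where $\Theta$ is a compact subset of some $\R^D$ and $\theta\mapsto p_\theta\in L^1(\nu)$ is Lipschitz.

\begin{Thm}\label{thm:param}
Let $k$ be any universal kernel, and let $\cP$ be a countable union of parametric models of arbitrary dimensions. Then a generic $f\in\cH$ is strictly proper on $\cP$.
\end{Thm}
\begin{proof}
The proof is in Section \ref{app:param} of the supplement.
\end{proof}

For instance, with the Gaussian kernel a single vector separates all finite mixtures of nondegenerate Gaussians, with no bound on the number of components.

\section{A Sharp Connection to the Maximum Mean Discrepancy}

We next ask how small the divergence of a fixed vector can be in relation to the MMD. In this section we assume that $\frac12-C(\eta)$ lies between two positive multiples of $(2\eta-1)^2$. This holds whenever $C''(\frac12)$ exists and is negative, as it does for the Bhattacharyya, least squares and polynomial choices in \cite{MS}. Let $\cP_r(M)$ be the class of distributions supported in $[-1,1]^d$ whose densities satisfy $\|p\|_{H^r(\R^d)}\le M$. For $r>s-1$ put
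\begin{equation}\label{eq:kappa}
\beta=\min\left\{r-s+1,\ \frac{r+s}{d+1}\right\},\qquad \kappa=1+\frac{s-1}{\beta}.
\end{equation}

\begin{Thm}\label{thm:rate}
Let $d\ge2$ and let $k$ be a Mat\'ern kernel of order $s\ge(d+1)/2$.
\begin{enumerate}
\item[(a)] There is a vector $f_*\in\cH$, depending only on $d$ and $s$, with the following property. For all $r>s-1$, $M>0$ and $\eps>0$ there is $c>0$ such that
\[
\KD_{f_*}(P,Q)\ge c\,\MMD(P,Q)^{\kappa+\eps}\qquad\text{for all }P,Q\in\cP_r(M).
\]
\item[(b)] Let $r>s-1$ and let $M$ be sufficiently large. For every $f\in\cH$ there are $c'>0$ and pairs $P_n\ne Q_n$ in $\cP_r(M)$ such that $\MMD(P_n,Q_n)\to0$ and
\[
\KD_f(P_n,Q_n)\le c'\,\MMD(P_n,Q_n)^{r/(r-s+1)} .
\]
\end{enumerate}
In particular, if $s-1<r\le s-1+(2s-1)/d$, then the infimum of the exponents attainable by a fixed vector is exactly $\kappa=r/(r-s+1)$.
\end{Thm}
\begin{proof}
The proof is in Section \ref{app:rate} of the supplement.
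\end{proof}

The sharp range always contains $s-1<r\le s$. For the Laplace kernel on $\R^3$, for example, the optimal exponent is $r/(r-1)$ when $1<r\le2$. The exponent $\kappa$ blows up at the threshold of Theorem \ref{thm:main} and tends to $1$ as $r\to\infty$.

The vector $f_*$ is built on the principle of frequency multiplexing. Its level sets in the cube are slightly corrugated hyperplanes, and each transverse Fourier mode of the corrugation has its own carrier frequency. Different transverse modes of the density then appear in disjoint frequency bands of the projected density.

\section{Kernel Hypothesis Testing with a Fixed Projection}

Since $f_*$ does not depend on the data, it can be used in a test without sample splitting or resampling. Take independent samples of size $n$ from $P$ and from $Q$. Let $D_n$ be the supremum distance between the two empirical distribution functions of the values of $f_*$.

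\begin{Thm}\label{thm:test}
In the setting of Theorem \ref{thm:rate}(a), fix $\delta\in(0,1)$ and reject the hypothesis $P=Q$ when $D_n>\sqrt{2\log(4/\delta)/n}$. The type-I error is at most $\delta$. There is a constant $c''$, independent of $n$, such that the type-II error is at most $\delta$ for all $P,Q\in\cP_r(M)$ with
\[
\MMD(P,Q)\ge c''\,n^{-\beta/(s+\beta)+\eps}.
\]
\end{Thm}
\begin{proof}
The proof is in Section \ref{app:test} of the supplement.
\end{proof}

This rate is slower than that of the MMD test on the unprojected data \cite{MMD}, and we do not claim that it is optimal.

\section{Conclusion}

The projection vector in the Kernel Score need not be adapted to the distributions being compared. One vector suffices on parametric classes for every universal kernel. For the radial kernels considered here, one vector suffices on a Sobolev class exactly when condition (iii) holds. We have not determined the optimal exponent outside the range given in Theorem \ref{thm:rate}, or whether several vectors can do better than one when $r\le d/2$.

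\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

For an integrable function $\rho$, let $T_f\rho$ be the image under $f$ of the signed measure with density $\rho$. We identify $T_f\rho$ with its density when it has one. By (\ref{eq:zero}), $\KD_f(P,Q)=0$ if and only if $T_f(p-q)=0$. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the fixed parameters and auxiliary functions. They do not depend on the running frequency or scale, or on the pair $P,Q$.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The implications (ii)$\Rightarrow$(i)$\Rightarrow$(iv) are immediate.

\subsection{Condition (iii) implies (ii)}

We use Baire's theorem, as in Kahane's proof of the superposition theorem \cite{Kahane}, together with small oscillating perturbations in the manner of Nash \cite{Nash}. Monotonicity and integrability give $\Lambda(\lambda)\lesssim\lambda^{-d}$. Since $d\ge2$, condition (iii) forces $r>0$.

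For a bounded measurable function $b$ put
\[
[b]=\sup\left\{\left|\int b\rho\right|:\ \|\rho\|_{L^1}+\|\rho\|_r\le1\right\}\le\min\{\|b\|_\infty,\|b\|_0\}.
\]
For $h\in C_c^\infty(\R^d)$ and $\eps>0$ let
\[
\mathcal O(h,\eps)=\{f\in\cH:\ [h-u\circ f]<\eps\text{ for some }u\in C_c^\infty(\R)\}.
\]
This set is open, because $\|f\|_\infty\lesssim\|f\|_{\cH}$ and each $u$ is Lipschitz. It suffices to prove that it is dense. Indeed, let $(h_l)$ be a sequence of test functions that is dense in $L^2$. A generic $f$ then lies in every $\mathcal O(h_l,1/n)$. If $\rho\in L^1\cap H^r$ and $T_f\rho=0$, then $\int(u\circ f)\rho=0$ for all $u$. Hence $\int h_l\rho=0$ for all $l$, and $\rho=0$.

Nonzero real functions $f_0$ with $\hat f_0\in C_c^\infty$ are dense in $\cH$. Fix one. It is real analytic and tends to $0$ at infinity. Its critical values, together with $0$, form a compact set $N$, which is null by Sard's theorem. The critical points of $f_0$ form a null set by analyticity, so $f_0^{-1}(N)$ is null as well. We can therefore choose $\chi\in C_c^\infty(\R\setminus N)$ such that
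\begin{equation}\label{eq:chi}
\|h-\chi(f_0)h\|_0<\eps/2 .
\end{equation}
The set $f_0^{-1}(\supp\chi)$ is compact and contains no critical point. For each smooth $b$ supported in it,
\begin{equation}\label{eq:osc}
[b\,e^{i\lambda f_0}]\lesssim\lambda^{-r}\qquad(\lambda\ge1).
\end{equation}
To see this, integrate by parts along $\nabla f_0/|\nabla f_0|^2$ to get $|\int be^{i\lambda f_0}\rho|\lesssim\lambda^{-n}\|\rho\|_n$ for every integer $n\ge0$, and interpolate.

Let $e=h\sin(\lambda f_0)$ and $L=1+2\|\nabla f_0\|_\infty$. For $|\xi|\ge L\lambda$, the phases $\pm\lambda f_0(x)-\xi\cdot x$ have gradient of length at least $|\xi|/2$, and all their derivatives are $O(|\xi|)$. Integration by parts gives $|\hat e(\xi)|\lesssim|\xi|^{-d-1}$ there. Let $\tilde e$ be obtained by restricting $\hat e$ to $|\xi|\le L\lambda$. Since $\Lambda$ is nonincreasing,
\[
\|e-\tilde e\|_\infty\lesssim\lambda^{-1},\qquad \|\tilde e\|_{\cH}\lesssim\Lambda(L\lambda)^{-1/2}.
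\]
By (iii), we may let $\lambda\to\infty$ along a sequence on which $A_\lambda=\lambda^{r+1}\Lambda(L\lambda)^{1/2}\to\infty$. Set $a=\lambda^{-r-1}\min\{A_\lambda^{1/2},\lambda^{r/2}\}$. Then
\begin{equation}\label{eq:three}
a\|\tilde e\|_{\cH}\to0,\qquad a\lambda\to0,\qquad a\lambda^{r+1}\to\infty .
\end{equation}
Define
\[
f=f_0+a\tilde e,\qquad u(t)=-\frac{2}{a\lambda}\chi(t)\cos(\lambda t).
\]
We have $au'(t)=2\chi(t)\sin(\lambda t)+O(\lambda^{-1})$ and $\|u''\|_\infty\lesssim\lambda/a$. Taylor's formula gives, uniformly on $\R^d$,
\[
u\circ f=u\circ f_0+\chi(f_0)h\,\bigl(1-\cos(2\lambda f_0)\bigr)+O(\lambda^{-1}+a\lambda).
\]
By (\ref{eq:osc}) and (\ref{eq:three}),
\[
[u\circ f-\chi(f_0)h]\lesssim(a\lambda^{r+1})^{-1}+\lambda^{-r}+\lambda^{-1}+a\lambda\to0 .
\]
Together with (\ref{eq:chi}), this shows that eventually $f\in\mathcal O(h,\eps)$. Since $f\to f_0$ in $\cH$, the set $\mathcal O(h,\eps)$ is dense.

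\subsection{Condition (i) implies (iii)}

The first lemma is the infinitesimal form of the classical fact that a Hamiltonian flow preserves both volume and energy.

\begin{lemma}\label{lem:bracket}
Let $r\ge0$, let $f\in H^{r+1}_{\rm loc}$ be continuous, and let $B$ be an open ball. There is a nonzero $\rho\in H^r$, with compact support in $B$, such that $T_f\rho=0$.
\end{lemma}
\begin{proof}
If $f$ is constant on $B$, take any nonzero test function of integral zero. Otherwise, after permuting the coordinates, $\partial_1f$ does not vanish identically on some ball $B'$ whose closure lies in $B$. Choose $\psi\in C_c^\infty(B)$ equal to $x_2$ on $B'$, and put
\[
\rho=\partial_1f\,\partial_2\psi-\partial_2f\,\partial_1\psi .
\]
Then $\rho\in H^r$, and $\rho=\partial_1f$ on $B'$. For $V\in C^1(\R)$, the chain rule and integration by parts give
$\int V'(f)\rho=-\int V(f)(\partial_1\partial_2\psi-\partial_2\partial_1\psi)=0$.
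\end{proof}

\begin{lemma}\label{lem:major}
Let $r\ge0$. If $u\in H^r$ is supported in a fixed compact subset of an open ball $B$, then there is $U\ge|u|$, supported in $B$, with $\|U\|_r\lesssim\|u\|_r$.
\end{lemma}
\begin{proof}
The Bessel potential $J=(1-\Delta)^{-r/2}$ preserves positivity and maps $L^2$ isometrically onto $H^r$. Take $U=\chi\,J|J^{-1}u|$, where $\chi\in C_c^\infty(B)$ is nonnegative and equals $1$ on the compact set.
\end{proof}

Suppose that (iii) fails, and let $f\in\cH$. The part of $f$ with frequencies $|\xi|\ge1$ lies in $H^{r+1}$, and the rest is smooth. Thus $\cH\subset H^{r+1}_{\rm loc}$. Take $\rho$ from Lemma \ref{lem:bracket} and $U\ge|\rho|$ from Lemma \ref{lem:major}. Since $\int\rho=0$, the functions
\begin{equation}\label{eq:pair}
p=\frac{U+\rho}{\int U},\qquad q=\frac{U}{\int U}
\end{equation}
are distinct probability densities in $H^r$ with $T_f(p-q)=0$. So (i) fails.

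\subsection{Condition (iv) implies (iii) when $r>d/2$}

Suppose that (iii) fails, so that $f_1,\dots,f_m\in H^{r+1}_{\rm loc}\subset C^1$. By the construction (\ref{eq:pair}), it is enough to find a nonzero compactly supported $\rho\in H^r$ with $T_{f_i}\rho=0$ for all $i$. The existence of an annihilating \emph{measure} follows from the work of Vitushkin and Henkin \cite{VH}. Here we also need its regularity.

Add the function $x_1$ to the family. Passing repeatedly to smaller balls, we may assume that each gradient vanishes everywhere or nowhere, and that each pair of gradients is linearly independent everywhere or nowhere. If two nonvanishing gradients are everywhere dependent, then on a smaller ball one function is a function of the other. Such functions, and the constant ones, may be discarded. After translations and rescaling of the values, we are left with a nonempty family such that $f_i(0)=0$ and the $\ell_i=\nabla f_i(0)$ are pairwise independent unit vectors.

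Fix a test function $\psi$ equal to $1$ on $B(0,2)$, and replace $f_i$ by
\[
\ell_i\cdot x+\psi(x)\bigl(\delta^{-1}f_i(\delta x)-\ell_i\cdot x\bigr).
\]
By scaling, it suffices to find $\rho$ supported in $B(0,2)$ for these new functions. Now $f_i-\ell_i\cdot x$ lies in $H^{r+1}$ and tends to $0$ in $C^1$ as $\delta\to0$. For small $\delta$, each $f_i$ and each pair $(f_i,f_j)$ can thus be completed by linear coordinates to a diffeomorphism of $\R^d$.

We use the following result of \cite{IKT}. For real $\sigma>d/2+1$, the orientation preserving $C^1$ diffeomorphisms of $\R^d$ that differ from the identity by an $H^\sigma$ map form a group, and composition with each of them is bounded on $H^\sigma$. Up to linear maps, this applies to our diffeomorphisms with $\sigma=r+1$. By interpolation with $L^2$, composition with them and with their inverses is bounded on $H^r$. Their Jacobians are multipliers of the algebra $H^r$. Changing variables and integrating out the linear coordinates, we obtain three facts:
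\begin{itemize}
\item $T_{f_i}$ maps the $H^r$ functions supported in $B(0,2)$ boundedly into $H^r(\R)$;
\item for $\chi\in C_c^\infty(B(0,2))$, the map $u\mapsto\chi\cdot(u\circ f_i)$ is bounded from $H^r(\R)$ to $H^r(\R^d)$;
\item for $i\ne j$, the image of $\chi\,dx$ under $(f_i,f_j)$ has a density in $H^r(\R^2)$.
\end{itemize}

Choose nonnegative $\chi_i\in C_c^\infty(B(0,2))$ that are positive on the segments $\{t\ell_i:|t|\le1\}$. Make their supports so thin that $|\ell_j\cdot x|<1$ on $\supp\chi_i$ for $j\ne i$, and that they all miss some ball $B'\subset B(0,\frac12)$. For small $\delta$, we have $|f_j|<1$ on $B'$ and on $\supp\chi_i$ for $i\ne j$. Moreover, $f_i$ takes every value in $[-1,1]$ on $\{\chi_i>0\}$. Fix such a $\delta$.

Let $E=\{u\in H^r(\R):\supp u\subset[-1,1]\}$, and define $A:E^m\to E^m$ by
\[
(Au)_j=T_{f_j}\Bigl(\sum_i\chi_i\cdot(u_i\circ f_i)\Bigr).
\]
The $i$-th diagonal entry of $A$ is multiplication by $T_{f_i}\chi_i\in H^r(\R)$. This function is continuous and positive on $[-1,1]$, so the entry is invertible on $E$. Each off-diagonal entry is an integral operator with kernel in $H^r(\R^2)$. It is bounded from $L^2$ to $H^r$, and hence compact on $E$. Therefore $A$ is Fredholm, and its range has finite codimension.

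Since $C_c^\infty(B')$ is infinite-dimensional, it contains a nonzero $\rho_0$ with $(T_{f_j}\rho_0)_j=Au$ for some $u\in E^m$. The function $\rho=\rho_0-\sum_i\chi_i\cdot(u_i\circ f_i)$ lies in $H^r$, equals $\rho_0$ on $B'$, and satisfies $T_{f_j}\rho=0$ for all $j$. \qed

\section{Proof of Theorem \ref{thm:param}}\label{app:param}

The argument is a dimension count of the kind used in embedding and finite witness theorems \cite{SYC,Amir}. Here the many measurements are the moments of a single projection.

Replacing $\nu$ by an equivalent measure, we may assume that it is a probability measure. Let
\[
\mathcal G=\bigl\{f\in\cH:\ (\nu\otimes\nu)\{(x,x'):f(x)=f(x')\}=0\bigr\}.
\]
The probability in this definition is upper semicontinuous in $f$ by Fatou's lemma, so $\mathcal G$ is a $G_\delta$ set. Draw $f$ from a Gaussian measure with full support on the separable space $\cH$. For $x\ne x'$, universality gives $\Phi(x)\ne\Phi(x')$, so $f(x)\ne f(x')$ almost surely. Since $\nu$ is nonatomic, Fubini's theorem shows that $f\in\mathcal G$ almost surely. Hence $\mathcal G$ is dense. Every level set of a function in $\mathcal G$ is $\nu$-null.

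Fix two of the models, possibly equal. The differences of their densities form a Lipschitz family $\rho_\theta\in L^1(\nu)$, indexed by a compact set $\Theta\subset\R^D$. As there are only countably many pairs of models, it suffices to show that
\[
Z=\{(f,\theta)\in\mathcal G\times\Theta:\ \rho_\theta\ne0,\ T_f\rho_\theta=0\}
\]
has meagre projection to $\cH$. Define
\[
\mathcal M(f,\theta)=\left(\int f^l\rho_\theta\,d\nu\right)_{l=1}^{D+1},
\]
which vanishes on $Z$. At a point $(f_0,\theta_0)\in Z$, the derivative of $\mathcal M$ in $f$ is onto $\R^{D+1}$. Otherwise there would be a nonzero polynomial $\pi$ with $\int h\,\pi(f_0)\rho_{\theta_0}d\nu=0$ for all $h\in\cH$. Universality would give $\pi(f_0)\rho_{\theta_0}=0$ almost everywhere. This is impossible, since $f_0\in\mathcal G$ and $\rho_{\theta_0}\ne0$.

Choose a subspace $E\subset\cH$ of dimension $D+1$ on which this derivative is invertible. The derivative is continuous in $(f,\theta)$. Hence there are a closed ball $B$ about $f_0$, a compact neighborhood $\Theta'$ of $\theta_0$ in $\Theta$, and $c>0$ such that
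\[
|\mathcal M(f,\theta)-\mathcal M(f',\theta)|\ge c\|f-f'\|_{\cH}
\qquad(f,f'\in B,\ f-f'\in E,\ \theta\in\Theta').
\]
Also, $\mathcal M$ is Lipschitz in $\theta$, uniformly on $B$. The closed set
\[
\{f\in B:\ \mathcal M(f,\theta)=0\text{ for some }\theta\in\Theta'\}
\]
therefore meets each translate of $E$ in a Lipschitz image of a subset of $\R^D$. Such an image is null in dimension $D+1$, so the closed set has empty interior. By separability, countably many of the neighborhoods $B\times\Theta'$ cover $Z$, and the claim follows. \qed

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

\subsection{Construction of the projection vector}

Write $x=(x_1,y)$, $\T=\R/2\pi\mathbb Z$ and $\langle m\rangle=(1+|m|^2)^{1/2}$. The theorem of de Leeuw, Kahane and Katznelson \cite{dLKK} states that every square summable sequence is dominated in modulus by the Fourier coefficients of some continuous function on $\T$. Apply it to the sequence $\langle n\rangle^{-d/(2d-2)}$ and take a tensor product. This gives a continuous complex function $W$ on $\T^{d-1}$ with
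\begin{equation}\label{eq:W}
|\widehat W(m)|\ge\langle m\rangle^{-d/2}\qquad(m\in\mathbb Z^{d-1}).
\end{equation}
For $j\ge1$ put
\[
K_j=2^{j^2},\qquad \lambda_j=(4K_j)^{d+1},\qquad a_j=c_02^{-j}\lambda_j^{-s},\qquad
v_j=K_j^2\bigl(1,4K_j,\dots,(4K_j)^{d-2}\bigr).
\]
For $|m|_\infty<2K_j$, the numbers $m\cdot v_j$ are distinct multiples of $K_j^2$, of modulus at most $\lambda_j/32$. Let $W_j$ be the product de la Vall\'ee Poussin mean of $W$ of order $K_j$. These means are uniformly bounded, have spectrum in $|m|_\infty<2K_j$, and satisfy $\widehat W_j(m)=\widehat W(m)$ for $|m|_\infty\le K_j$. Define
\[
g_j(t,y)=a_j\operatorname{Re}\bigl(e^{i\lambda_jt}W_j(y+tv_j)\bigr).
\]
This is a real trigonometric polynomial of degree at most $2\lambda_j$ in each variable. Let $\Omega_j\subset\mathbb C^d$ be the set where all imaginary parts have modulus at most $1/\lambda_j$. By Bernstein's inequalities, the entire extension of $g_j$ satisfies $|g_j|\lesssim a_j$ and $|\nabla g_j|\lesssim a_j\lambda_j$ on $\Omega_j$. Fix $c_0>0$ so small that
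\begin{equation}\label{eq:small}
\sum_j\sup_{\Omega_j}\bigl(|g_j|+|\nabla g_j|_{\ell^1}\bigr)\le\frac14 .
\end{equation}
Put $G_j=t+\sum_{i\le j}g_i$, and for real arguments put $G=\lim G_j$. Let $F_j(x_1,y)$ and $F(x_1,y)$ be the unique solutions $t$ of $G_j(t,y)=x_1$ and $G(t,y)=x_1$. We define $f_*$ to be $F$ multiplied by a test function that equals $1$ on $[-1,1]^d$.

We check that $f_*\in\cH$. Suppose that all imaginary parts of $(x_1,y)$ have modulus less than $1/(2\lambda_j)$. By (\ref{eq:small}), the map $t\mapsto x_1-\sum_{i\le j}g_i(t,y)$ sends the strip $|\Imag t|\le1/\lambda_j$ into itself, with Lipschitz constant at most $\frac14$. The same is true of the sum over $i\le j-1$, and the two maps differ by $O(a_j)$. Their fixed points are holomorphic extensions of $F_j$ and $F_{j-1}$. Thus the periodic function $F_j-F_{j-1}$ is $O(a_j)$ on this region. Cauchy's estimates and interpolation give
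\[
\|F_j-F_{j-1}\|_{H^s(\T^d)}\lesssim a_j\lambda_j^s\lesssim2^{-j}.
\]
Since $F_0=x_1$, we conclude that $F\in H^s_{\rm loc}$ and $f_*\in\cH$.

We also need a composition bound for the diffeomorphisms $\Psi_j(t,y)=(G_j(t,y),y)$ of $\T^d$. Uniformly in $j$,
\begin{equation}\label{eq:comp}
\|u\circ\Psi_j\|_\sigma\lesssim\|u\|_\sigma\qquad(0\le\sigma<s).
\end{equation}
For $\sigma\le1$ this follows from (\ref{eq:small}) by a change of variables and interpolation. For $1<\sigma<s$, choose $s'\in(\sigma,s)$. The functions $G_j-t$ are bounded in the H\"older space $C^{s'}$, because $\sum a_i\lambda_i^{s'}<\infty$. Their first derivatives are therefore uniformly bounded multipliers of $H^{\sigma-1}$, and the chain rule reduces the case $\sigma$ to the case $\sigma-1$.

\subsection{Recovering the density from one frequency band}

We regard functions supported in $[-1,1]^d$ as functions on $\T^d$. Their Sobolev norms on $\R^d$ and on $\T^d$ are equivalent, for every real order. For $u\in L^2(\T^d)$ define
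\begin{equation}\label{eq:T}
Tu(t)=\int_{\T^{d-1}}u(G(t,y),y)\,\partial_tG(t,y)\,dy .
\end{equation}
Since $\frac34\le\partial_tG\le\frac54$, the operator $T$ is bounded from $L^2(\T^d)$ to $L^2(\T)$. If $u$ is supported in the cube, then $T_{f_*}u$ is supported in $[-\frac54,\frac54]$ and has density $Tu$ on $(-\pi,\pi)$. Let $\Pi_j$ be the orthogonal projection of $L^2(\T)$ onto the frequencies in $[\lambda_j/2,2\lambda_j]$.

\begin{lemma}\label{lem:key}
Let $0<\alpha<\min\{r,s\}$. For all $j\ge2$ and $\rho\in H^r(\T^d)$,
\begin{equation}\label{eq:key}
\|\rho\|_{-s}\lesssim2^j\lambda_j^{s-1}\bigl(\|\Pi_jT\rho\|_0+\lambda_j^{-r}\|\rho\|_r\bigr)+K_j^{-2\alpha}\|\rho\|_\alpha .
\end{equation}
\end{lemma}

\begin{proof}
We omit the index $j$ from $\lambda,K,a,v,\Pi$, and denote the right side of (\ref{eq:key}) by $\mathcal R$. Note that $(a\lambda)^{-1}\asymp2^j\lambda^{s-1}$ and $K^2\le\lambda/16$.

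\emph{Step 1: linearization.} Let $\rho^\flat=\sum_{|n|\le\lambda/8}\rho_n(y)e^{inx_1}$ be the partial Fourier sum of $\rho$ in $x_1$. Then
\begin{equation}\label{eq:trunc}
\|\rho-\rho^\flat\|_0\lesssim\lambda^{-r}\|\rho\|_r .
\end{equation}
Put $\varphi=\rho^\flat\circ\Psi_{j-1}$ and $e=G-G_{j-1}=\sum_{i\ge j}g_i$. We have $\|\varphi\|_\alpha\lesssim\|\rho\|_\alpha$ by (\ref{eq:comp}), and $\|e\|_\infty\lesssim a$. Taylor's formula gives
\[
\int_{G_{j-1}}^{G}\rho^\flat(x_1,y)\,dx_1=\varphi e+E,\qquad
E=e^2\int_0^1(1-z)\,\partial_1\rho^\flat(G_{j-1}+ze,y)\,dz .
\]
As $\partial_t(G_{j-1}+ze)\ge\frac34$ and $s>\max\{1,\alpha\}$,
\begin{equation}\label{eq:E}
\|E\|_0\lesssim a^2\|\partial_1\rho^\flat\|_0\lesssim a\lambda^{-s+\max\{1-\alpha,0\}}\|\rho\|_\alpha\le a\lambda^{-\alpha}\|\rho\|_\alpha\le a\mathcal R .
\end{equation}
Let $T_-$ be the operator (\ref{eq:T}) with $G_{j-1}$ in place of $G$. Differentiating in $t$ and integrating in $y$, we obtain
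\begin{equation}\label{eq:lin}
T\rho^\flat=T_-\rho^\flat+\partial_t\int(\varphi e+E)\,dy .
\end{equation}

\emph{Step 2: the earlier scales are negligible.} The function $T_-\rho^\flat$ is entire and periodic. Let $\delta=1/\lambda_{j-1}$. For $|\Imag t|\le\delta$ and real $y$, (\ref{eq:small}) gives $|\Imag G_{j-1}|\le2\delta$ and $|\partial_tG_{j-1}|\le\frac54$. By the Cauchy--Schwarz inequality, $|T_-\rho^\flat|\lesssim\lambda^{1/2}e^{\lambda\delta/4}\|\rho\|_0$ on this strip. Shifting the contour to $\Imag t=-\delta$ shows that each Fourier coefficient of index $n\ge\lambda/2$ is $O(\lambda^{1/2}e^{-\lambda\delta/4}\|\rho\|_0)$. Now $\lambda\delta=2^{(2j-1)(d+1)}$, whereas $\log\lambda=O(j^2)$. Hence $\|\Pi T_-\rho^\flat\|_0\lesssim\lambda^{-N}\|\rho\|_0$ for every $N$.

On the range of $\Pi$ we have $\|\partial_tu\|_0\asymp\lambda\|u\|_0$. Applying $\Pi$ to (\ref{eq:lin}), and using (\ref{eq:trunc}) and (\ref{eq:E}), we find
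\begin{equation}\label{eq:band}
\Bigl\|\Pi\int\varphi e\,dy\Bigr\|_0\lesssim a\mathcal R .
\end{equation}

\emph{Step 3: separating the transverse modes.} Let $\varphi^\flat$ be the part of $\varphi$ whose $t$-frequencies have modulus less than $K^2/2$. Then
\begin{equation}\label{eq:phi}
\|\varphi-\varphi^\flat\|_0\lesssim K^{-2\alpha}\|\rho\|_\alpha\le\mathcal R ,
\end{equation}
so (\ref{eq:band}) also holds for $\varphi^\flat$. The products $\varphi^\flat g_i$ with $i>j$ have only $t$-frequencies of modulus greater than $2\lambda$. The complex conjugate term in $g_j$ contributes only negative frequencies. Writing $\varphi_m^\flat(t)$ for the Fourier coefficients of $\varphi^\flat$ in $y$, we therefore have
\[
\Pi\int\varphi^\flat e\,dy=\frac{(2\pi)^{d-1}a}{2}\sum_m\widehat W_j(m)\,e^{i(\lambda+m\cdot v)t}\,\varphi^\flat_{-m}(t).
\]
The summands have spectra in $[\lambda/2,2\lambda]$. These spectra are disjoint, because the $m\cdot v$ are distinct multiples of $K^2$. Parseval's identity and (\ref{eq:W}) now give
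\[
\sum_{|m|_\infty\le K}\langle m\rangle^{-d}\|\varphi^\flat_m\|_0^2\lesssim\mathcal R^2 .
\]
Put $\sigma=\max\{\alpha,d/2\}<s$. The remaining modes satisfy
\[
\sum_{|m|_\infty>K}\langle m\rangle^{-2\sigma}\|\varphi^\flat_m\|_0^2\lesssim K^{-2\sigma-2\alpha}\|\varphi\|_\alpha^2\lesssim\mathcal R^2 .
\]
Together with (\ref{eq:phi}), these two bounds show that
\begin{equation}\label{eq:mixed}
\|\varphi\|_{L^2_tH^{-\sigma}_y}\lesssim\mathcal R .
\end{equation}

\emph{Step 4: return to the original coordinates.} The space $H^\sigma(\T^{d-1})$ is an algebra, since $\sigma>(d-1)/2$. The degree of $g_i$ in each coordinate of $y$ is less than $2K_i$, so
\[
\sup_t\|\partial_tG_{j-1}(t,\cdot)\|_{H^\sigma_y}\lesssim1+\sum_ia_i\lambda_iK_i^s
\lesssim1+\sum_i2^{-i}\lambda_i^{1-sd/(d+1)}\lesssim1 .
\]
Here we used $sd/(d+1)\ge d/2\ge1$. For $h\in H^s(\T^d)$, a change of variables, (\ref{eq:mixed}) and (\ref{eq:comp}) yield
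\[
\left|\int\rho^\flat h\right|=\left|\int\varphi\cdot(h\circ\Psi_{j-1})\,\partial_tG_{j-1}\right|
\lesssim\mathcal R\,\|h\circ\Psi_{j-1}\|_{L^2_tH^\sigma_y}\lesssim\mathcal R\,\|h\|_s .
\]
Thus $\|\rho^\flat\|_{-s}\lesssim\mathcal R$, and (\ref{eq:trunc}) completes the proof.
\end{proof}

\subsection{Proof of part (a)}

Let $P,Q\in\cP_r(M)$, and put $\rho=p-q$ and $\tau=T\rho$. With $\theta=(\alpha+s)/(r+s)$, interpolation gives $\|\rho\|_\alpha\le\|\rho\|_{-s}^{1-\theta}\|\rho\|_r^\theta$. By Young's inequality, the last term of (\ref{eq:key}), including its implied constant, is at most
\[
\tfrac12\|\rho\|_{-s}+O(K_j^{-2\alpha/\theta}).
\]
As $\alpha$ increases to $\min\{r,s\}$, the exponent $2\alpha/\theta$ tends to $r+\min\{r,s\}$. This limit is at least $(d+1)\beta$. For $r\ge s$ that is clear from (\ref{eq:kappa}), and for $r\le s$ it follows from $2r/(d+1)\ge r/s\ge r-s+1$. Since $2^j\lesssim\lambda_j^{\eps}$, we obtain, for every $\eps>0$,
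\begin{equation}\label{eq:final}
\|\rho\|_{-s}\lesssim\lambda_j^{\eps}\bigl(\lambda_j^{s-1}\|\Pi_j\tau\|_0+\lambda_j^{-\beta}\bigr)\qquad(j\ge2).
\end{equation}
If $\tau=0$, letting $j\to\infty$ gives $\rho=0$. Otherwise take the least $j\ge2$ with $\lambda_j^{s-1+\beta}\|\tau\|_0\ge1$. We have $\|\tau\|_0\lesssim1$ and $\lambda_j\lesssim\lambda_{j-1}^{1+\eps}$, so $\lambda_j\lesssim\|\tau\|_0^{-(1+\eps)/(s-1+\beta)}$. Hence
\begin{equation}\label{eq:holder}
\MMD(P,Q)^{1/2}\asymp\|\rho\|_{-s}\lesssim\lambda_j^{s-1+\eps}\|\tau\|_0\lesssim\|\tau\|_0^{1/\kappa-O(\eps)} .
\end{equation}
Finally, $r>s-1\ge\frac12$. The Sobolev embedding in the variable $x_1$ gives
\[
\|Tp\|_\infty\lesssim\int\sup_{x_1}|p(x_1,y)|\,dy\lesssim M,
\]
and likewise for $q$. By the assumption on $C$,
\[
\KD_{f_*}(P,Q)\asymp\int\frac{\tau^2}{Tp+Tq}\,dt\gtrsim\|\tau\|_0^2 .
\]
As $\eps$ is arbitrary, this and (\ref{eq:holder}) prove (a).

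\subsection{Proof of part (b)}

Let $B$ be the open unit ball. Fix a smooth probability density $q_0$ that is supported in the cube and positive on $B$, and let $M>\|q_0\|_r$. Put $\gamma=r-s+1$. Given $f\in H^s$, Lemma \ref{lem:bracket} provides a nonzero $\rho\in H^{s-1}$, compactly supported in $B$, with $T_f\rho=0$.

Let $\rho_\delta$ be the convolution of $\rho$ with $\delta^{-d}\zeta(\cdot/\delta)$, where $\zeta$ is a real test function with integral $1$ and vanishing moments of orders $1,\dots,\lceil s\rceil$. For small $\delta$, the supports of $\rho$ and $\rho_\delta$ lie in a fixed compact subset of $B$. We have $\int\rho_\delta=0$, and Plancherel's theorem gives
\[
\|\rho_\delta-\rho\|_0\lesssim\delta^{s-1},\qquad\|\rho_\delta\|_r\lesssim\delta^{-\gamma}.
\]
Let $u=b\delta^\gamma\rho_\delta$ with $b>0$. Lemma \ref{lem:major} gives $U\ge|u|$ with $\|U\|_r\lesssim b$. Set
\[
Z=1+\int U,\qquad q=\frac{q_0+U}{Z},\qquad p=q+\frac uZ .
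\]
For a small $b$ independent of $\delta$, these densities define $P,Q\in\cP_r(M)$, and $1\le Z\le2$. Since $\|\rho_\delta\|_{-s}\to\|\rho\|_{-s}>0$, we have $\MMD(P,Q)\asymp\delta^{2\gamma}$.

Let $L=dP^f/dQ^f-1$. The identity $T_f\rho=0$ says that $\mathbb E_Q[\rho/q\mid f]=0$. Therefore
\[
L\circ f=\mathbb E_Q\Bigl[\frac{p-q}{q}\Bigm|f\Bigr]=\frac{b\delta^\gamma}{Z}\,\mathbb E_Q\Bigl[\frac{\rho_\delta-\rho}{q}\Bigm|f\Bigr].
\]
The density $q$ is bounded below on the fixed compact set, uniformly in $\delta$. Using $L\ge-1$ and Jensen's inequality, we obtain
\[
\KD_f(P,Q)\asymp\int\frac{L^2}{2+L}\,dQ^f\lesssim\delta^{2\gamma}\int\frac{(\rho_\delta-\rho)^2}{q}\,dx
\lesssim\delta^{2r}\asymp\MMD(P,Q)^{r/\gamma}.
\]
Letting $\delta\to0$ along a sequence proves (b).

For the last assertion of the theorem, note that $\beta=\gamma$ exactly when $\gamma\le(2s-1)/d$. In that case $\kappa=r/\gamma$. \qed

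\section{Proof of Theorem \ref{thm:test}}\label{app:test}

Let $\Gamma$ be the difference of the distribution functions of $P^{f_*}$ and $Q^{f_*}$, and let $D=\|\Gamma\|_\infty$. Put $t_n=\sqrt{\log(4/\delta)/(2n)}$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, an empirical distribution function deviates from the true one by more than $t_n$ with probability at most $2e^{-2nt_n^2}=\delta/2$. Thus $|D_n-D|\le2t_n$ with probability at least $1-\delta$. The rejection threshold is $2t_n$. This bounds the type-I error, and it bounds the type-II error whenever $D>4t_n$.

For $P,Q\in\cP_r(M)$, the function $\Gamma$ is supported in $[-\frac54,\frac54]$ and $\Gamma'=\tau$. Hence $\|\Pi_j\tau\|_0\lesssim\lambda_jD$, and (\ref{eq:final}) becomes
\[
\|\rho\|_{-s}\lesssim\lambda_j^{\eps}\bigl(\lambda_j^sD+\lambda_j^{-\beta}\bigr).
\]
Choosing $j$ as in the proof of (\ref{eq:holder}), with $s$ in place of $s-1$, gives $\MMD(P,Q)\lesssim D^{2\beta/(s+\beta)-2\eps}$ for every small $\eps>0$. So $D\le4t_n$ implies $\MMD(P,Q)\lesssim n^{-\beta/(s+\beta)+\eps}$. Taking $c''$ larger than the implied constant completes the proof. \qed

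\end{document}
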